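# Minimax estimation of treatment heterogeneity with many dependent categorical covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment effects are usually estimated as functions of a few characteristics, because conditioning on $p$ covariates seems to require either a model or a sample exponential in $p$. We study bounded outcomes, an unconfounded treatment, and covariates with at most $q$ levels and an arbitrary, unknown joint law. Two quantities replace the dimension: the information $K$ that the covariates share (their dual total correlation), and the sum $V$ of their leave-one-out importances for the effect.

Suppose the propensity score is known or accurately estimated, and is seldom extreme. Then an estimator that knows neither $K$ nor $V$ attains, from $N$ units, a mean squared error of order $(1+K+V)\log(e+qp/\log N)/\log N$. Capped at one, this rate is minimax in randomized trials with binary covariates when $K+V\ge4$ and $3\le N\le e^{cp}$. For the ensemble of effects given $l$ of the $p$ covariates, the bound holds on average over subsets with $V$ replaced by $l/(p-l+1)$, whatever the effect function. With independently misclassified covariates, strict overlap and unconfoundedness given the recorded values, a similar bound needs no outcome model and no propensity model. The main tool is a dimension-free approximation of the square root of any discrete law. The estimator uses exhaustive search, so the results concern sample size and not computing time.

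## 1. Introduction

Tailoring a treatment requires knowing how its effect varies across individuals. The most complete description is the conditional average treatment effect given all $p$ baseline covariates. Even with binary covariates this function has $2^p$ values. Nonparametric work therefore concentrates on a few key characteristics (Abrevaya, Hsu and Lieli, 2015; Semenova and Chernozhukov, 2021).

Wu, Han, Tong and Li (2021) estimate such low-dimensional effects by propensity score regression, and apply the method to a survey with 65 covariates. They also suggest that an ensemble of effects on many small subsets could approach the heterogeneity in the full covariates. The suggestion raises two questions. When can the full heterogeneity be estimated? And how large can the subsets be if nothing is assumed about the effect function?

For independent covariates, the analysis-of-variance decomposition answers both. Survey and clinical covariates are dependent, however, and dependence changes the problem. In §2.2, every effect given up to roughly $\sqrt{p/\log p}$ covariates is zero, although the full effect is close to $\pm1$ and hardly changes when any one covariate is deleted.

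We address both questions without a model for the covariates. Let $K$ be their dual total correlation. It vanishes under independence and is at most $\log r$ in a model with $r$ latent classes. Let $V$ be the total leave-one-out importance of the covariates for the effect. For bounded outcomes, covariates with at most $q$ levels and a well-behaved propensity score, we obtain the following.

1. **The full effect.** Mean squared error $\varepsilon$ is attained with $(qp)^{C(1+K+V)/\varepsilon}$ units (Theorem 2). For randomized trials with binary covariates, the risk bound is minimax up to absolute constants, jointly in $(N,p,K,V)$, when $K+V\ge4$ and $3\le N\le e^{cp}$ (Theorem 4).

2. **The ensemble.** On average over subsets of size $l$, no condition on the effect function is needed: $V$ is replaced by $l/(p-l+1)$ (Theorem 3). For bounded $K$, a polynomial sample therefore gives any fixed accuracy for most subsets containing 99% of the covariates.

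3. **Misclassified covariates.** Suppose each covariate is independently replaced by noise with probability at least $\delta$. Then $V$ is replaced by $1/\delta$, with $K$ computed from the true covariates. Under strict overlap and unconfoundedness given the recorded values, the propensity score may be arbitrary and unknown (Theorem 6).

All three rest on Theorem 1. It approximates the square root of any discrete law, with squared error $O\{(1+K)/k\}$, by interactions of order $2k$ attached to $36^k$ product arrays. The constants do not depend on the number of coordinates.

In §2 we give the framework and compare with earlier work. In §3 we construct the estimator and state the upper bounds, and §4 gives the lower bounds. We treat latent factors and misclassification in §5 and discuss limitations in §6. All proofs are in the Supplementary Material that follows the text.

## 2. Motivations

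### 2.1 Notation and assumptions

We observe $N\ge3$ independent copies of $(X,D,Y)$. Here $X=(X_1,\dots,X_p)$, the treatment $D$ is binary, and $Y=Y(D)$. Write $e(X)=\mathbb P(D=1\mid X)$ and $[p]=\{1,\dots,p\}$.

*Assumption 1.* Each $X_j$ has at most $q\ge2$ levels, and $Y(0),Y(1)\in[0,1]$. Moreover, $D$ is independent of $(Y(0),Y(1))$ given $X$, and $0<e(X)<1$.

For $S\subseteq[p]$, define
$$\tau_S(X_S)=\mathbb E\{Y(1)-Y(0)\mid X_S\},\qquad \eta=\tau_{[p]}.$$
We write $\|f\|^2=\mathbb Ef(X)^2$, and $|v|$ for the Euclidean norm of a vector or array. Entropy $H$ and mutual information $I$ use natural logarithms. The constants $c,C>0$ are absolute unless stated otherwise, and may change between occurrences.

The *shared information* of a discrete vector is its dual total correlation (Han, 1978),
$$\mathcal K(X)=H(X)-\sum_{j}H(X_j\mid X_{-j}).\tag{2.1}$$
It is the entropy left after removing what is unique to each coordinate. The *total importance* of the covariates in $S$ is
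$$V_S=\sum_{j\in S}\|\tau_S-\tau_{S\setminus j}\|^2.\tag{2.2}$$
The summands are the unscaled leave-one-out importance measures of Hines, Diaz-Ordaz and Vansteelandt (2022). If changing $x_j$ changes $\eta$ by at most $c_j$, then $V_{[p]}\le\sum_jc_j^2/4$ under every covariate law. Bounded total importance thus allows every covariate to matter.

Finally, put
$$\Lambda_l=\frac{\log N}{\log(e+ql/\log N)}.$$
This is roughly the highest order of interaction among $l$ covariates that $N$ observations can fit.

### 2.2 Estimation from small subsets

The effects on small subsets need not carry any information about $\eta$. Let $U\sim\mathrm{Binomial}(l+1,1/2)$. Given $U$, let the $X_j$ be independent Bernoulli variables with mean $U/(l+1)$, and take $\eta(X)=\mathbb E\{(-1)^U\mid X\}$.

For $|S|\le l$, the probability $\mathbb P(X_S=x_S\mid U=u)$ is a polynomial in $u$ of degree at most $l$. Its difference of order $l+1$ vanishes, so $\tau_S\equiv0$. In particular, $\eta$ is orthogonal to every sum of functions of $l$ covariates.

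Now suppose $(l+1)^2\le(p-1)/(4\log p)$. By Hoeffding's inequality, $U$ can be recovered from any $p-1$ covariates with error probability at most $2p^{-2}$. Together with (5.1) below, this gives
$$\|\eta\|^2\ge1-8p^{-2},\qquad V_{[p]}\le8/p,\qquad \mathcal K(X)\le\log(l+2).$$
Regression on interactions of order $l$ finds nothing in this example. By Theorem 2, a randomized trial with $\exp\{O(\log^2p)\}$ units estimates $\eta$ to any fixed accuracy.

The choice of (2.1) also matters. Let $X$ be uniform on the binary strings of even parity. Its ordinary total correlation, $\sum_jH(X_j)-H(X)$, is only $\log2$, and every effect function has $V_{[p]}=0$. Yet $\eta$ has $2^{p-1}$ unrestricted values. The shared information, $(p-1)\log2$, records this difficulty.

### 2.3 Comparison with existing methods

Minimax theory for conditional effects has mainly concerned smoothness in a fixed dimension (Kennedy et al., 2024; Hou and Li, 2026; Liu and Neykov, 2026). Without structural assumptions and with an unknown propensity score, even the average effect cannot be estimated uniformly well (Robins and Ritov, 1997; Aronow et al., 2021). For many categorical predictors, Yang and Dunson (2016) obtain rates for tensor factorizations under approximate sparsity. We assume no factorization. We derive one from (2.1).

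For independent covariates, small total importance implies approximation by low-order interactions, and random deletion or noise damps the high-order ones. This is the low-degree method of Linial, Mansour and Nisan (1993); see O'Donnell (2014). Our upper bounds are therefore not new when $K=0$. Blais, O'Donnell and Wimmer (2010) treat arbitrary product laws and mixtures of a few of them, and Kanade and Mossel (2015) study Markov random fields. To our knowledge, no earlier result gives the minimax risk over all laws with bounded shared information.

The closest structural result is that of Austin (2020), which is related to work of Eldan (2018). Austin shows that a law with small dual total correlation is a mixture of laws that are mostly close to products in transportation distance. That distance allows many coordinates to be altered, so it does not by itself control a regression function. We borrow Austin's idea of conditioning one block of coordinates on the rest. We also count departures from a product vector, as in mean-field quantum theory (Pickl, 2011), and use the random coding argument of rate–distortion theory (Cover and Thomas, 2006, Chapter 10). The new step is to apply these ideas to the square root of the law, from both sides of a split. This gives an approximation in Hellinger distance by a class small enough to be estimated.

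## 3. Square-root ensemble regression

We encode the effect in an auxiliary binary variable $Z$ with
$$\mathbb P(Z=1\mid X)=\tfrac12+\tfrac14\eta(X),\qquad\text{so that}\qquad \tau_S=4\,\mathbb P(Z=1\mid X_S)-2.\tag{3.1}$$
This variable is used only in the analysis. The difficulty of estimating $\tau_S$ will be governed by $\mathcal K(X_S,Z)$, where $Z$ counts as one more coordinate. We bound this quantity in two ways.

**Proposition 1.** *For every $S$, we have $\mathcal K(X_S,Z)\le\mathcal K(X_S)+V_S/3$.*

Let $K_L$ be the average of $\mathcal K(X_S)$ over $|S|=L$. Thus $K_p=\mathcal K(X)$.

**Proposition 2.** *For any binary $Z$ jointly distributed with $X$, and any $1\le l\le L\le p$,*
$$\operatorname*{avg}_{|S|=l}\mathcal K(X_S,Z)\le K_L+\frac{l\log2}{L-l+1}.$$
*Moreover, $\sum_{L=2}^pK_L/\{L(L-1)\}\le\log q$.*

### 3.1 Description of the approach

Fix a nonempty $S$, and put $t=N^{-1/4}/2$.

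**Step 0.** Obtain an estimate $\hat e$ of the propensity score from independent data, by any method. If the score is known, use it. Let $\tilde e$ be $\hat e$ clipped to $[t,1-t]$.

**Step 1.** Form the responses $Y^*=DY/\tilde e(X)-(1-D)Y/\{1-\tilde e(X)\}$.

**Step 2.** Regress $Y^*$ on $X_S$ by penalized least squares over the classes defined next.

### 3.2 Nonparametric estimator

Consider real arrays indexed by $w=(w_1,\dots,w_n)$, where each coordinate has at most $q$ levels. A *baseline* is a product array $\phi(w)=\prod_j\phi_j(w_j)$ with $|\phi_j|=1$ for all $j$. Let $\mathcal E_k(\phi)$ be the linear space of arrays
$$\sum_{|T|\le k}g_T(w_T)\prod_{j\notin T}\phi_j(w_j),\tag{3.2}$$
where the $g_T$ are arbitrary. Such an array is an ensemble of terms, each of which modifies the baseline on at most $k$ coordinates.

For each coordinate, fix an $n^{-1/2}$-net of the unit sphere with at most $(3\sqrt n)^q$ points. A *grid baseline* has all its factors in these nets. For each integer $k\ge2$, consider all spaces
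$$\mathcal E=\mathcal E_{2k}(\phi^{1})+\dots+\mathcal E_{2k}(\phi^{r}),\qquad r=36^k,\tag{3.3}$$
built from grid baselines, with repetition allowed. In each space, fix a $k^{-1/2}$-net of the unit ball with at most $(3\sqrt k)^{\dim\mathcal E}$ points. Let $\mathcal V_k$ be the union of these nets.

Now take $w=(x_S,z)$ with $z\in\{0,1\}$. For $v\in\mathcal V_k$, define
$$f_v(x_S)=\frac{4\,v(x_S,1)^2}{v(x_S,0)^2+v(x_S,1)^2}-2,$$
clipped to $[-1,1]$, and set $f_v(x_S)=0$ when the denominator vanishes. Put $\ell_k=k+\log\#\mathcal V_k$ and $b=1/t$. The estimator is $\hat\tau_S=f_{\hat v}$, where
$$(\hat k,\hat v)\in\operatorname*{argmin}_{k\ge2,\ v\in\mathcal V_k}\ \sum_{i=1}^N\{Y_i^*-f_v(X_{i,S})\}^2+32b^2\ell_k.\tag{3.4}$$
It requires no knowledge of the covariate law, the shared information or the total importance.

### 3.3 Theoretical properties

We first state the approximation theorem.

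**Theorem 1.** *Let $W$ have $n$ coordinates with finitely many levels, and any probability mass function $P$. For every integer $k\ge2$, there is a space $\mathcal E$ of the form (3.3) such that*
$$\min_{v\in\mathcal E}\big|\sqrt P-v\big|^2\le\frac{44\,\mathcal K(W)+6}{k}.$$

The propensity score enters the risk only through
$$\Delta_N=N^{1/2}\,\mathbb E\{\hat e(X)-e(X)\}^2+\mathbb P\{e(X)\notin[t,1-t]\}.$$
In a trial with known score $1/2$, we have $\Delta_N=0$. If a parametric score model has mean squared error $O(qp/N)$, the first term is $O(qp/\sqrt N)$. Extreme scores contribute only their probability.

**Theorem 2.** *Under Assumption 1, for every $S$ of size $l\ge1$,*
$$\mathbb E\|\hat\tau_S-\tau_S\|^2\le C\left\{\frac{1+\mathcal K(X_S)+V_S}{\Lambda_l}+\Delta_N\right\}.$$

The case $S=[p]$ covers the full effect $\eta$. Since $\Lambda_l\ge\log N/\log(e+ql)$, the risk is at most $\varepsilon+C\Delta_N$ once
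$$N\ge(ql)^{C\{1+\mathcal K(X_S)+V_S\}/\varepsilon}.$$
For the ensemble, the effect function drops out of the bound.

**Theorem 3.** *Under Assumption 1, for all $1\le l\le L\le p$,*
$$\operatorname*{avg}_{|S|=l}\mathbb E\|\hat\tau_S-\tau_S\|^2\le C\left\{\frac{1+K_L+l/(L-l+1)}{\Lambda_l}+\Delta_N\right\}.$$

Take $L=p$, fix $q$, and suppose $\Delta_N\to0$. A sample of size $e^{o(p)}$ then gives vanishing average error whenever $\mathcal K(X)=o(p)$ and the number $p-l$ of deleted covariates diverges, however slowly.

The second part of Proposition 2 gives a conclusion with no condition on the covariate law either.

**Corollary 1.** *Fix $q$ and $\varepsilon,\gamma>0$. For every covariate law there is a set $\mathcal B$ of sizes, with $\sum_{l\in\mathcal B}1/l\le C(q,\varepsilon,\gamma)$, for which the following holds. Under Assumption 1, if $l\le p/2$, $l\notin\mathcal B$ and $N\ge e^{\gamma l}$, the average risk over subsets of size $l$ is at most $\varepsilon+C\Delta_N$.*

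The sum of $1/l$ over all sizes is about $\log p$. On a logarithmic scale, therefore, any given exponential sample requirement can occur at only a vanishing fraction of subset sizes.

## 4. Lower bounds

In this section the covariates are binary and $e\equiv1/2$ is known. Let $\mathcal P(K,V)$ contain all such models satisfying Assumption 1, $\mathcal K(X)\le K$ and $V_{[p]}\le V$. The notation $\asymp$ hides absolute constants.

**Theorem 4.** *If $K,V\ge0$, $K+V\ge4$ and $3\le N\le e^{cp}$, then*
$$\inf_{\hat\eta}\ \sup_{\mathcal P(K,V)}\mathbb E\|\hat\eta-\eta\|^2\asymp\min\left\{1,\ (K+V)\,\frac{\log(e+2p/\log N)}{\log N}\right\}.$$

The theorem includes both $K=0$ and $V=0$. A unit of shared information thus has the same statistical cost, up to a constant, as a unit of total importance.

Next, let $R_l(K)$ be the minimax value of $\operatorname{avg}_{|S|=l}\mathbb E\|\hat\tau_S-\tau_S\|^2$ over $\mathcal P(K,\infty)$. The estimators may use all $p$ covariates of the sampled units.

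**Theorem 5.**

*(i) If $l\ge p/2$ and $3\le N\le e^{cp}$, then $R_l(0)\ge c\exp\{-C\Lambda_p(p-l)/p\}$.*

*(ii) If $K\ge2$ and $3\le N\le e^{cl}$, then $R_l(K)\ge c\min\{1,K/\log N\}$.*

Suppose the conditions of (i) hold and $K=O\{p/(p-l+1)\}$. Theorems 3 and 5 then show that the ensemble is uniformly consistently estimable if and only if $\Lambda_p(p-l)/p\to\infty$. Part (ii) matches the term $K/\Lambda_l$ of Theorem 3 up to the factor $\log(e+2l/\log N)$.

The same arguments determine the cost of estimating the law itself.

**Corollary 2.** *Let $K\ge2$ and $3\le N\le e^{cn}$. Over all laws $P$ on $\{0,1\}^n$ with shared information at most $K$,*
$$\inf_{\hat P}\sup_P\mathbb E\big|\sqrt{\hat P}-\sqrt P\big|^2\asymp\min\{1,K/\Lambda_n\}.$$

## 5. Application

### 5.1 Covariates driven by latent factors

Suppose the covariates are independent given some variable $U$. Then $H(X_j\mid X_{-j})\ge H(X_j\mid U)$, and hence
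$$\mathcal K(X)\le I(U;X).\tag{5.1}$$
With $r$ latent classes this is at most $\log r$, whether or not the classes are separated or identifiable.

Now let $U\in[0,1]^r$, with category probabilities that are uniformly Lipschitz in $U$ and bounded away from zero. Comparing with a uniform mixture over a grid of mesh $p^{-1/2}$ gives $I(U;X)\le(r/2)\log p+O(1)$.

Take $q$ and $r$ fixed, $V_{[p]}$ bounded and $\Delta_N$ negligible. By Theorem 2, any fixed accuracy needs at most $p^{O(1)}$ units in the first case and $p^{O(\log p)}$ in the second. The effect may depend on the individual covariates as well as on the factors.

### 5.2 Covariates recorded with error

Answers in a telephone survey, such as that analysed by Wu et al. (2021), are subject to misclassification. Let $W=(W_1,\dots,W_p)$ denote the true categorical values.

*Assumption 2.* Given $(W,Y(0),Y(1))$, the $X_j$ are independent with laws $Q_j(\cdot\mid W_j)$. For some $\delta\in(0,1)$ and probability vectors $\pi_j$, we have $Q_j(x\mid w)\ge\delta\pi_j(x)$ for all $j,x,w$.

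None of $Q_j$, $\pi_j$ and $\delta$ needs to be known. Let $\hat\mu_d$ solve (3.4) with $S=[p]$, $b=1$ and response $Y$, with the sum restricted to units having $D_i=d$.

**Theorem 6.** *Under Assumptions 1 and 2, if $\kappa\le e(X)\le1-\kappa$, then*
$$\mathbb E\|\hat\mu_1-\hat\mu_0-\eta\|^2\le\frac C\kappa\cdot\frac{\mathcal K(W)+1/\delta}{\Lambda_p}.$$

The outcomes may depend arbitrarily on $W$, and the propensity score may depend arbitrarily on $X$. Averaging $\hat\mu_1-\hat\mu_0$ over new units estimates the average effect. So when $q$, $\kappa$, $\delta$ and $\mathcal K(W)$ are fixed, a polynomial sample gives any fixed accuracy without either nuisance model. Assumption 1 still requires unconfoundedness given the *recorded* covariates, as when treatment is decided from the record.

## 6. Discussion

Terms involving few covariates can describe the full heterogeneity when $K+V$ is small, which supports the suggestion of Wu et al. (2021) in a modified form. The terms we use belong to the square root of a joint law, and they are attached to several baselines. The marginal effects on small subsets do not suffice.

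The results have four limitations.

- The rate is logarithmic in $N$. Theorem 4 shows that this is unavoidable for these classes, so faster rates need further structure.
- The constants are large, and (3.4) is an exhaustive search. We make no claim about performance at the size of current surveys, or about efficient computation.
- Local dependence, as in a Markov chain, typically makes $\mathcal K(X)$ proportional to $p$. Theorem 2 then gives no improvement for the full effect, although Corollary 1 still applies.
- The bounds for the ensemble are not matched as closely as those for the full effect. In particular, a logarithmic gap remains in their dependence on $K$.

## Supplementary Material

### S1. Proofs of Propositions 1 and 2

**Proposition 1.** From (2.1),
$$\mathcal K(X_S,Z)=H(X_S)-\sum_{j\in S}H(X_j\mid X_{S\setminus j},Z)=\mathcal K(X_S)+\sum_{j\in S}I(Z;X_j\mid X_{S\setminus j}).\tag{S1}$$
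The Kullback–Leibler divergence between Bernoulli laws with means $a$ and $a'\in[1/4,3/4]$ is at most $(a-a')^2/\{a'(1-a')\}\le16(a-a')^2/3$. By (3.1), the $j$th information term is therefore at most $\|\tau_S-\tau_{S\setminus j}\|^2/3$. ∎

**Proposition 2.** Let $a_i$ be the average of $H(X_j\mid X_T)$ over $|T|=i-1$ and $j\notin T$. Define $a_i'$ in the same way, conditioning also on $Z$. Both sequences are nonincreasing, and $a_i'\le a_i$. The chain rule gives
$$\sum_{i\le p}(a_i-a_i')=I(X;Z)\le\log2,\qquad K_L=\sum_{i\le L}(a_i-a_L).$$
Consequently,
$$(L-l+1)a_l'\ge\sum_{i=l}^La_i'\ge(L-l+1)a_L-\log2.$$
By (S1), the average of $\mathcal K(X_S,Z)$ equals $\sum_{i\le l}a_i-la_l'$. Substituting the last inequality proves the first claim.

For the second, put $\bar a_L=L^{-1}\sum_{i\le L}a_i$. Then $K_L/\{L(L-1)\}=\bar a_{L-1}-\bar a_L$. The sum telescopes to at most $a_1\le\log q$. ∎

### S2. Proof of Theorem 1

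Write $K=\mathcal K(W)$ and $\psi=\sqrt P$.

**Step 1: a good split.** For a partition $(A,B)$ of $[n]$, the chain rule gives
$$H(W_A\mid W_B)\ge\sum_{j\in A}H(W_j\mid W_{-j}),\tag{S2}$$
and the same holds with $A$ and $B$ exchanged. Hence
$$I(W_A;W_B)=H(W)-H(W_A\mid W_B)-H(W_B\mid W_A)\le K.\tag{S3}$$
Define
$$J_A=\sum_{j\in A}\{H(W_j\mid W_B)-H(W_j\mid W_{-j})\},$$
and define $J_B$ symmetrically.

Let $u_1,\dots,u_n$ be independent and uniform on $[0,1]$, and put
$$g(s)=\sum_j\mathbb E_u\big\{H\big(W_j\mid W_i:i\ne j,\ u_i<s\big)-H(W_j\mid W_{-j})\big\}.$$
This function is nonnegative and nonincreasing. The chain rule in the order of the $u_j$ gives $\int_0^1g=K$, so $g(1/2)\le2K$. For the random split $A=\{j:u_j<1/2\}$, the expectation of $J_A+J_B$ is $g(1/2)$. We may therefore fix a split with
$$J_A+J_B\le2K.\tag{S4}$$

**Step 2: counting departures from a baseline.** For a baseline $\phi$ on $A$, let $\Omega_\phi=\sum_{j\in A}(\mathrm{Id}-\phi_j\phi_j^\top)$, where the $j$th projection acts on coordinate $j$. Complete each $\phi_j$ to an orthonormal basis. In the resulting product basis, $\Omega_\phi$ counts the factors that differ from those of $\phi$. Its eigenspaces with eigenvalue at most $k$ thus span $\mathcal E_k(\phi)$, and
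$$\operatorname{dist}^2\{v,\mathcal E_k(\phi)\}\le\langle v,\Omega_\phi v\rangle/k.\tag{S5}$$

For unit vectors $y,y'$ and any $v$, the triangle inequality gives
$$|(\mathrm{Id}-y'y'^\top)v|\le|(\mathrm{Id}-yy^\top)v|+(1-\langle y,y'\rangle^2)^{1/2}|v|.$$
Squaring, tensoring with identities and summing over coordinates yields the operator inequality
$$\Omega_{\phi'}\preceq2\Omega_\phi+2d(\phi,\phi')\,\mathrm{Id},\qquad d(\phi,\phi')=\sum_{j\in A}\big(1-\langle\phi_j,\phi_j'\rangle^2\big).\tag{S6}$$

In the rest of this proof, write $a=W_A$ and $b=W_B$. For each $b$ of positive probability, define the unit arrays
$$\psi_b=\sqrt{P(\cdot\mid b)},\qquad \phi_b=\bigotimes_{j\in A}\sqrt{\mathbb P(W_j=\cdot\mid b)}.$$
For probability vectors $\pi,\pi'$, Jensen's inequality gives
$$1-\langle\sqrt\pi,\sqrt{\pi'}\rangle^2\le-2\log\langle\sqrt\pi,\sqrt{\pi'}\rangle\le\mathrm{KL}(\pi\,\|\,\pi').$$
Apply this to the laws of $W_j$ given $W_{-j}$ and given $b$. Averaging over $W_{-j}$ and summing over $j\in A$ gives
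$$\mathbb E\langle\psi_b,\Omega_{\phi_b}\psi_b\rangle\le J_A.\tag{S7}$$

**Step 3: a substitute baseline.** Given $a$, draw $b'$ from the conditional law of $W_B$, independently of $b$. By (S3) and the Markov chain $b\to a\to b'$,
$$I(b;b')\le K,\qquad I(a;b'\mid b)\le K.$$
The baselines $\phi_b$ are nonnegative, so $d(\phi_b,\phi_{b'})\le-2\log\langle\phi_b,\phi_{b'}\rangle$. Jensen's inequality under $P(a\mid b,b')$ bounds the right side by
$$\mathbb E\left[\log\frac{P(a\mid b,b')}{\phi_b(a)^2}+\log\frac{P(a\mid b,b')}{\phi_{b'}(a)^2}\ \Big|\ b,b'\right].$$
Taking expectations and using (S2),
$$\mathbb E\,d(\phi_b,\phi_{b'})\le2\Big\{\sum_{j\in A}H(W_j\mid b)-H(a\mid b)+I(a;b'\mid b)\Big\}\le2(J_A+K).$$

Round each factor of $\phi_{b'}$ to its grid, obtaining $\tilde\phi_{b'}$ with $d(\phi_{b'},\tilde\phi_{b'})\le1$. Put
$$\rho(b,b')=\operatorname{dist}^2\{\psi_b,\mathcal E_k(\tilde\phi_{b'})\}\in[0,1].$$
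Using (S5), then (S6) twice, and then (S7), we obtain
$$\mathbb E\rho(b,b')\le(12J_A+8K+2)/k.\tag{S8}$$

**Step 4: a short list of baselines.** Let $R=P(b'\mid b)/P(b')$. The variable $\log R-1+1/R$ is nonnegative, and its mean is at most $I(b;b')$. It exceeds $k-1$ when $R>e^k$. Hence $\mathbb P(R>e^k)\le2K/k$.

Draw $b_1,\dots,b_m$ independently from the law of $W_B$, where $m=6^k$. For $s\in[0,1]$, put
$$\theta=\mathbb P\{\rho(b,b')\le s,\ R\le e^k\mid b\}.$$
Given $b$, each draw satisfies $\rho(b,b_i)\le s$ with probability at least $e^{-k}\theta$. By convexity in $\theta$, the probability that none does is at most
$$\exp(-me^{-k}\theta)\le1-\theta+\exp(-me^{-k})\le1-\theta+1/k.$$
Average over $b$, integrate over $s$, and use (S8). It follows that some fixed list satisfies
$$\mathbb E\min_{i\le m}\rho(b,b_i)\le(12J_A+10K+3)/k.$$

Let $\Pi_A$ be the orthogonal projection onto $\sum_i\mathcal E_k(\tilde\phi_{b_i})$. Since $\psi(a,b)=\sqrt{P(b)}\,\psi_b(a)$,
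$$|\psi-(\Pi_A\otimes\mathrm{Id})\psi|^2\le(12J_A+10K+3)/k.$$

**Step 5: combining the two sides.** Construct $\Pi_B$ symmetrically. The projections $\Pi_A\otimes\mathrm{Id}$ and $\mathrm{Id}\otimes\Pi_B$ commute, so the squared error of their product is at most the sum of their squared errors. By (S4),
$$|\psi-(\Pi_A\otimes\Pi_B)\psi|^2\le(44K+6)/k.$$
Finally, $\mathcal E_k(\phi)\otimes\mathcal E_k(\phi')\subseteq\mathcal E_{2k}(\phi\otimes\phi')$. The range of $\Pi_A\otimes\Pi_B$ therefore lies in a space (3.3) with $m^2=36^k$ baselines. ∎

### S3. Proofs of Theorems 2 and 3 and Corollary 1

**Lemma 1.** *Let $W$ have $n\le l+1$ coordinates, each with at most $q$ levels, and law $P$. If $\Lambda_l$ exceeds a large absolute constant, there are $k\ge2$ and $v\in\mathcal V_k$ with*
$$\ell_k\le N^{1/4},\qquad |v-\sqrt P|^2\le C\{1+\mathcal K(W)\}/\Lambda_l.$$

*Proof.* With $z=k/(k+qn)$,
$$\dim\mathcal E_{2k}(\phi)\le\sum_{j\le2k}\binom njq^j\le z^{-2k}(1+qz)^n\le e^k(1+qn/k)^{2k}.$$
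There are at most $(3\sqrt n)^{qn}$ grid baselines, and $qn\le(1+qn/k)^k$. Counting the spaces and their nets gives
$$\log\ell_k\le Ck\log(e+qn/k).$$

Take $k=\lfloor c_0\Lambda_l\rfloor$, where $c_0\in(0,1)$. The function $k\log(e+qn/k)$ increases in $k$. By the definition of $\Lambda_l$, it is at most $c_0\{2+\log(2/c_0)\}\log N$ at this choice. A small $c_0$ therefore gives $\ell_k\le N^{1/4}$.

The projection of $\sqrt P$ onto the space in Theorem 1 lies in its unit ball. Replacing it by a net point adds at most $1/k$ to the squared error. ∎

Suppose now that $W=(X_S,Z)$, and that $g=4\,\mathbb P(Z=1\mid X_S)-2$ takes values in $[-1,1]$. Then every array $v$ satisfies
$$\|f_v-g\|^2\le16\,|v-\sqrt P|^2.\tag{S9}$$
To see this, fix $x_S$, and let $\alpha$ and $\beta$ be the polar angles of the planar vectors $v(x_S,\cdot)$ and $\sqrt{P(x_S,\cdot)}$. Then
$$|f_v-g|\le4|\sin^2\alpha-\sin^2\beta|\le4|\sin(\alpha-\beta)|.$$
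The distance between the two vectors is at least $\sqrt{P(x_S)}\,|\sin(\alpha-\beta)|$. Squaring and summing over $x_S$ proves (S9). The case $v(x_S,\cdot)=0$ is immediate.

The next lemma is a standard complexity-regularization bound (Barron, 1991). We include its proof.

**Lemma 2.** *Let $\omega\in\{0,1\}$, $b\ge1$, and $|Y^*|,|m|\le b$. Suppose $\mathbb E[\omega\{Y^*-m(X_S)\}\mid X_S]=0$. Let $\hat f$ solve (3.4), with the $i$th square weighted by $\omega_i$. Then, for every $k\ge2$ and $v\in\mathcal V_k$,*
$$\mathbb E\{\omega(\hat f-m)^2\}\le2\,\mathbb E\{\omega(f_v-m)^2\}+64b^2\ell_k/N,$$
*where the left side is evaluated at an independent unit.*

*Proof.* Put $\zeta_f=\omega\{(Y^*-f)^2-(Y^*-m)^2\}$, and let $r_f=\mathbb E\zeta_f=\mathbb E\{\omega(f-m)^2\}$. We have $|\zeta_f|\le8b^2$ and $\mathbb E\zeta_f^2\le16b^2r_f$.

With $s=1/(32b^2)$, the bound $e^{-u}\le1-u+u^2$ for $|u|\le1$ gives $\mathbb Ee^{-s\zeta_f}\le e^{-sr_f/2}$. Hence
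$$\mathbb E\sum_{k,v}\exp\Big\{\tfrac12Nsr_{f_v}-s\sum_i\zeta_{f_v,i}-\ell_k\Big\}\le\sum_{k\ge2}e^{-k}\le1.$$
Keep only the selected term and apply Jensen's inequality:
$$\tfrac12N\,\mathbb Er_{\hat f}\le\mathbb E\Big\{\sum_i\zeta_{\hat f,i}+\ell_{\hat k}/s\Big\}\le Nr_{f_v}+\ell_k/s.$$
The last step uses the minimizing property of $\hat f$. ∎

**Theorems 2 and 3.** The loss is at most $4$, so we may assume that $\Lambda_l$ is large. Condition on $\hat e$. Unconfoundedness gives
$$|\mathbb E(Y^*\mid X)-\eta|\le\frac{|e-\tilde e|}{\tilde e(1-\tilde e)}\le\frac2t|e-\hat e|+2\cdot\mathbf 1\{e\notin[t,1-t]\}.$$
Thus $m=\mathbb E(Y^*\mid X_S)$ satisfies $\mathbb E\|m-\tau_S\|^2\le C\Delta_N$.

Apply Lemma 2 with $\omega=1$ and with the array from Lemma 1 for $W=(X_S,Z)$. The penalty satisfies $b^2\ell_k/N\le4N^{-1/4}\le C/\Lambda_l$. By (3.1), (S9) and the triangle inequality,
$$\mathbb E\|\hat\tau_S-\tau_S\|^2\le C\left\{\frac{1+\mathcal K(X_S,Z)}{\Lambda_l}+\Delta_N\right\}.$$
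Proposition 1 now gives Theorem 2. Averaging over $S$ and applying Proposition 2 gives Theorem 3. ∎

**Corollary 1.** Take $L=2l$ in Theorem 3. If $N\ge e^{\gamma l}$, then $\Lambda_l\ge\gamma l/\log(e+q/\gamma)$. The claimed risk bound therefore holds outside
$$\mathcal B=\{l\le p/2:\ 2+K_{2l}>\theta l\},$$
for a suitable $\theta=\theta(q,\varepsilon,\gamma)>0$. By Proposition 2,
$$\sum_{l\in\mathcal B}\frac1l\le\frac1\theta\sum_{l\le p/2}\frac{2+K_{2l}}{l^2}\le\frac{4+4\log q}{\theta}.\qquad∎$$

### S4. Proofs of Theorems 4 and 5 and Corollary 2

Code the covariates as $\pm1$. Given an effect $\eta$, let $Y(1)$ and $Y(0)$ be Bernoulli with means $(1+\eta)/2$ and $(1-\eta)/2$.

Put $p'=\lfloor p/2\rfloor-1$, and let $k$ be the least odd integer at least $C_1\Lambda_p$. Then $k\le(C_1+2)\log N$. If $N\le e^{cp}$ with $c$ small in terms of $C_1$, we have $k\le p/4$ and $p'/k\ge(e+2p/\log N)^{1/2}$. It follows that $\binom{p'}k\ge(p'/k)^k\ge N^{C_1/2}$. For any prescribed absolute $C_0$, a large $C_1$ therefore gives
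$$\binom pk\ge\binom{p'}k\ge C_0N^2,\qquad k\le C(1+\Lambda_p).\tag{S10}$$

On the cube of dimension $n\in\{p,p'\}$, put $M=\binom nk$ and
$$\varphi(x)=M^{-1/2}\Big(\prod_{j\in T}x_j\Big)_{|T|=k},\qquad \xi(x)=\langle\sigma,\varphi(x)\rangle,$$
with prior $\sigma\sim\mathcal N(0,\mathrm{Id}_M)$. Under the uniform law on the cube,
$$\sum_j\mathbb E\operatorname{Var}(\xi\mid X_{-j})=k|\sigma|^2/M.\tag{S11}$$
By Chebyshev's inequality, $|\sigma|^2\le2M$ with probability at least $1-2/M$.

**Construction A: independent covariates.** Take $n=p$, uniform $X$, and $\eta=a\sin\xi$ with $0<a\le1$. Let $\Pi$ project onto the span of $\varphi(X^{(1)}),\dots,\varphi(X^{(N)})$, where the $X^{(i)}$ are the sampled covariate vectors. Reveal $\Pi\sigma$ to the statistician. The outcomes then carry no further information about $\sigma$.

A smooth bounded function of a standard Gaussian vector, with bounded gradient, satisfies $\operatorname{Var}F\ge|\mathbb E\nabla F|^2$. This follows from Bessel's inequality and integration by parts (Cacoullos, 1982). Apply it to $F(\sigma)=\tau_S(x_S)$ conditionally on $\Pi\sigma$, and then use Jensen's inequality:
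$$\mathbb E\operatorname{Var}(F\mid\Pi\sigma)\ge|(\mathrm{Id}-\Pi)\mathbb E\nabla F|^2=a^2e^{-1}|(\mathrm{Id}-\Pi)\varphi_S(x)|^2.$$
Here $\varphi_S$ keeps the entries of $\varphi$ with $T\subseteq S$ and sets the others to zero. We used $\mathbb E_\sigma\cos\xi(x)=e^{-1/2}$.

The average of $\varphi_S\varphi_S^\top$ over $x$ and over $|S|=l$ is $\theta_l\,\mathrm{Id}/M$, where $\theta_l=\binom lk/\binom pk$. The average Bayes risk is therefore at least
$$a^2e^{-1}\theta_l(1-N/M)\ge a^2\theta_l/3.\tag{S12}$$

For $l\ge p/2$ and $k\le p/4$,
$$\theta_l=\prod_{i=0}^{k-1}\Big(1-\frac{p-l}{p-i}\Big)\ge\exp\{-3k(p-l)/p\}.$$
Taking $a=1$ and using (S10) proves Theorem 5(i).

For the full effect, take $l=p$ and $a^2=\min\{1,V/(2k)\}$. By (S11), the model belongs to $\mathcal P(0,V)$ whenever $|\sigma|^2\le2M$. We may clip estimators to $[-a,a]$, so the remaining values of $\sigma$ contribute at most $8a^2/M$ to the Bayes risk. Hence, for $V\ge2$,
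$$\inf_{\hat\eta}\sup_{\mathcal P(0,V)}\mathbb E\|\hat\eta-\eta\|^2\ge a^2/4\ge c\min\{1,V/\Lambda_p\}.\tag{S13}$$

**Construction B: zero total importance.** Take $n=p'$ and $K\ge2$. Put $h(s)=\min\{1,\max(s,0)\}$, and define
$$\alpha=2^{-n}\sum_xh(\xi(x))^2,\qquad P_\sigma(x)=2^{-n}h(\xi(x))^2/\alpha.$$
If $\alpha=0$, define $P_\sigma$ arbitrarily.

We need one comparison. Draw $m$ independent uniform points, and let $G$ be the Gram matrix of their vectors $\varphi$. It has unit diagonal, and $\mathbb E|G-\mathrm{Id}|^2\le m^2/M$ in Frobenius norm. The total variation distance between $\mathcal N(0,G)$ and $\mathcal N(0,\mathrm{Id})$ is at most $2|G-\mathrm{Id}|$. This follows from Pinsker's inequality when $|G-\mathrm{Id}|\le1/2$, and is trivial otherwise. Therefore:

($*$) The joint law of the $m$ points and their $\xi$-values is within $2m/\sqrt M$, in total variation, of the law under which the values are independent standard normals, independent of the points.

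We have $\mathbb E\alpha>0.15$, and ($*$) with $m=2$ gives $\operatorname{Var}\alpha\le4/\sqrt M$. Call $\sigma$ *good* if $\alpha\ge0.1$ and $|\sigma|^2\le2M$. For large $C_0$, this has probability at least $0.99$.

For a binary law $\pi$,
$$\mathrm{KL}(\pi\,\|\,\text{uniform})\le(\pi_1-\pi_0)^2\le2(\sqrt{\pi_1}-\sqrt{\pi_0})^2.$$
Apply this to the conditional law of each coordinate given the others. The entropy of $P_\sigma$ is at most $n\log2$, and $h$ is 1-Lipschitz. By (S11), good $\sigma$ therefore satisfy
$$\mathcal K(P_\sigma)\le4k|\sigma|^2/(M\alpha)\le80k.$$

Put $\gamma=\min\{1,K/(400k)\}$. Let $U=0$ with probability $1-\gamma$, and $U=\pm1$ with probability $\gamma/2$ each. Draw two independent blocks $X',X''$ from $P_\sigma$, and set
$$X=(1,1,UX',UX'')\ \text{ if }U\ne0,\qquad X=(-1,\dots,-1)\ \text{ if }U=0.$$
Append a constant coordinate if $p$ is odd.

Since $k$ is odd, $\xi(UX')$ and $\xi(UX'')$ both have sign $U$. For good $\sigma$, the variable $U$ is thus a function of $X_{-j}$ for every $j$. Taking $\eta=U$ gives $V_{[p]}=0$.

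By (2.1), $\mathcal K(X)$ is at most $H(U)$ plus the average shared information given $U$. Shared information is also additive over independent blocks. Hence
$$\mathcal K(X)\le\log3+160\gamma k\le K.$$

The sample and one new unit use $n_0=2N+2$ blocks. Generate them by rejection sampling: propose a uniform $x$, and accept it with probability $h(\xi(x))^2$. Consider the first $m=1000n_0$ proposals. Under the comparison law in ($*$), acceptances are independent of the proposals and have probability above $0.15$. By Chebyshev's inequality, at least $n_0$ proposals are accepted with probability at least $0.99$. For large $C_0$, the prior mixture of the $n_0$ blocks is therefore within $0.02$ in total variation of $n_0$ independent uniform blocks.

Condition on the new unit having $U\ne0$. With uniform blocks, its $U$ is a fair sign independent of its covariates and of the sample. Its expected squared loss is then at least one. For estimators clipped to $[-1,1]$, the loss is at most $4$. The part of the Bayes risk coming from good $\sigma$ is thus at least $\gamma\{1-4(0.02+0.01)\}\ge\gamma/2$. By (S10),
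$$\inf_{\hat\eta}\sup_{\mathcal P(K,0)}\mathbb E\|\hat\eta-\eta\|^2\ge c\min\{1,K/\Lambda_p\}.\tag{S14}$$

**Theorem 4.** The larger of $K$ and $V$ is at least $2$ and at least $(K+V)/2$. So (S13) or (S14) gives the lower bound. Theorem 2 with $\Delta_N=0$ gives the upper bound. ∎

**Theorem 5(ii).** Draw $2N+1$ independent uniform binary strings of length $p$. On any fixed set of $l$ coordinates, they fail to be distinct with probability at most $(2N+1)^22^{-l}\le1/2$. Some fixed choice of strings is therefore distinct on at least half of the subsets of size $l$.

Put $\gamma=\min\{1,K/(2\log(2N))\}$. Give one string probability $1-\gamma$, and divide $\gamma$ equally among the others. Then $\mathcal K(X)\le H(X)\le\log2+\gamma\log(2N)\le K$.

Assign independent fair signs to the values of $\eta$. At least $N$ of the $2N$ equally weighted strings are absent from the sample. On every subset that distinguishes the strings, the Bayes risk is therefore at least $\gamma/2$. The average risk is at least $\gamma/4$. ∎

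**Corollary 2.** We use the following result of Le Cam and Birgé (see Birgé, 2006). For any finite family $\mathcal Q$ of laws, some estimator satisfies, for all $P$,
$$\mathbb E\big|\sqrt{\hat P}-\sqrt P\big|^2\le C\Big\{\min_{Q\in\mathcal Q}\big|\sqrt Q-\sqrt P\big|^2+\frac{1+\log\#\mathcal Q}N\Big\}.$$
Apply it to the laws $Q_v=v^2/|v|^2$ for nonzero $v\in\mathcal V_k$, with the $k$ of Lemma 1. Since $|\sqrt{Q_v}-\sqrt P|\le2|v-\sqrt P|$, the upper bound follows.

For the lower bound, use Construction A with $p=n-1$ and $V=K$, and observe $(X,Z)$. Proposition 1 places its law in the required class whenever $|\sigma|^2\le2M$. Revealing $\Pi\sigma$ again makes the labels uninformative, so (S13) applies. By (S9), any $\hat P$ gives an estimator of $\eta$ with loss at most $16|\sqrt{\hat P}-\sqrt P|^2$. ∎

### S5. Proof of Theorem 6

Shared information cannot increase when the coordinates pass through independent noisy channels. Indeed, the chain rule gives
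$$\mathcal K(W)=\sum_{j<p}I(W_j;W_{j+1},\dots,W_p\mid W_1,\dots,W_{j-1}).$$
The last coordinate occurs only in the second arguments, so the data processing inequality applies to it. Since $\mathcal K$ is symmetric, the same holds for each coordinate in turn.

Fix $d\in\{0,1\}$. Draw a binary $Z$, independent of $X$ given $W$, with mean $1/2+\mathbb E\{Y(d)\mid W\}/4$. By Assumption 2,
$$4\,\mathbb P(Z=1\mid X)-2=\mathbb E\{Y(d)\mid X\}=:\mu_d(X).$$

Write $Q_j=\delta\pi_j+(1-\delta)Q_j'$, where $Q_j'$ is a channel. Let $S$ contain each index independently with probability $1-\delta$. Let $\tilde W_j=W_j$ for $j\in S$, and let $\tilde W_j$ be a blank symbol otherwise. Then $X$ arises from $\tilde W$ through independent coordinatewise channels. The entropy of the blank pattern cancels in (2.1). Proposition 2, applied to $W$ with $L=p$, therefore gives
$$\mathcal K(X,Z)\le\mathcal K(\tilde W,Z)=\mathbb E_S\,\mathcal K(W_S,Z)\le\mathcal K(W)+(\log2)\,\mathbb E\frac{|S|}{p-|S|+1}.$$
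The identity $\binom pl\,l/(p-l+1)=\binom p{l-1}$ bounds the last expectation by $(1-\delta)/\delta$.

We may again assume that $\Lambda_p$ is large. By unconfoundedness, Lemma 2 applies with $\omega=\mathbf 1\{D=d\}$, response $Y$ and $m=\mu_d$. Together with Lemma 1, (S9) and overlap, it yields
$$\kappa\,\mathbb E\|\hat\mu_d-\mu_d\|^2\le C\{\mathcal K(W)+1/\delta\}/\Lambda_p.$$
Combining the two treatment groups completes the proof. ∎
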